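# Deterministic Correlation Clustering from Negative Edges: A Tight $n^{3/2}$ Space Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of (minimum disagreement) correlation clustering is determined by its $(+)$-edges, and equally by its $(-)$-edges. Assadi and Wang showed that one pass over either list, with $\widetilde O(n)$ space and randomization, gives a constant approximation. For the $(+)$-edges, randomization is known to be unnecessary. We show that the two lists are not interchangeable for deterministic algorithms, and we determine the space needed for the $(-)$-edges up to logarithmic factors:

- Every deterministic single-pass $O(1)$-approximation algorithm needs $\Omega(n^{3/2})$ bits. For $\alpha\le n^{1/16}$, an $\alpha$-approximation needs $\Omega(n^{3/2}/\alpha^8)$ bits.
- A deterministic single-pass algorithm finds a $(1+\varepsilon)$-approximation in $\widetilde O(n^{3/2}/\varepsilon)$ bits, using exponential time.

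The lower bound holds for arbitrary algorithms, although no edge is ever repeated or retracted. Its main ingredient is a **planting theorem**: a small-space algorithm has a memory state in which almost every clustering with about $\sqrt n$ balanced clusters can be hidden.

## 1 Introduction

In correlation clustering [BBC04], each pair of $n$ vertices is labeled $(+)$ or $(-)$. We seek a partition of the vertices that minimizes the number of separated $(+)$-pairs plus the number of unseparated $(-)$-pairs.

Assadi and Wang [AW22] gave a randomized single-pass $O(1)$-approximation in $\widetilde O(n)$ space, and they examined how the presentation of the input affects the problem. For sublinear time, they found an asymmetry: adjacency lists of the $(+)$-graph allow $\widetilde O(n)$ queries, while those of the $(-)$-graph force $\Omega(n^2)$. For streaming, they found none. A stream of $(-)$-edges is a sequence of deletions from the complete $(+)$-graph, and random linear sketches handle deletions [AW22, Appendix B].

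This symmetry depends on random bits. A stream of $(+)$-edges can also be handled deterministically, by maintaining a cut sparsifier (see Section 1.3). That method says nothing about a $(+)$-graph that consists of the pairs which never arrived. We therefore ask:

> *How much space does a deterministic algorithm need if it is only told which pairs are dissimilar?*

### 1.1 Our Contributions

The answer is neither linear nor quadratic. Our main result is the lower bound.

**Theorem 1.** *For $1\le\alpha\le n^{1/16}$, every deterministic algorithm that makes one pass over the $(-)$-edges and outputs an $\alpha$-approximate correlation clustering uses $\Omega(n^{3/2}/\alpha^{8})$ bits.*

Thus deterministic semi-streaming algorithms cannot even achieve ratio $n^{0.06}$. The bound carries over to the dynamic streams of [AW22], even if all pairs start as $(+)$ and each label changes at most once.

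Our second result shows that the exponent $3/2$ is correct.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a deterministic algorithm that makes one pass over the $(-)$-edges and outputs a $(1+\varepsilon)$-approximate correlation clustering using $O(\varepsilon^{-1}n^{3/2}\log^{7/2}n)$ bits.*

For every constant ratio greater than one, the single-pass space bounds are now as follows.

| Stream | Randomized | Deterministic |
|---|---|---|
| $(+)$-edges, or all labels | $\widetilde O(n)$ | $\widetilde O(n)$ |
| $(-)$-edges | $\widetilde O(n)$ | $\widetilde\Theta(n^{3/2})$ (this paper) |

To our knowledge, neither an $n^{1+\Omega(1)}$ lower bound nor an $o(n^2)$ upper bound was known for the last entry. Our results concern space, and the algorithm takes exponential time. We leave open whether polynomial time is possible in this space, what the exact dependence on $\alpha$ is, and whether general dynamic streams need $\Omega(n^2)$ bits.

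### 1.2 Our Techniques

The algorithm explains the exponent. A deterministic weighted sample of $\widetilde O(s)$ negative edges estimates the cost of every clustering up to a small relative error plus $\widetilde O(n^3/s)$. If some clustering costs $O(s)$, then $O(s)$ checksums recover the entire graph from it. The two regimes meet at $s\approx n^{3/2}$.

For the lower bound, we need two streams that reach the same state but leave out very different cluster graphs. A fooling-set argument would find two prefixes with the same state and append a common suffix. Here the suffix must avoid both prefixes, so every difference between them survives into the final $(+)$-graphs. We must therefore find a collision whose difference is almost entirely *prescribed*.

We start from a random stream, cut it into blocks of size $B\approx n^{3/2}$, and insert a random cluster graph $C$ with about $n^{3/2}$ edges, about $n$ edges per block. Each modified block must cause the same state transition as the original. Since the algorithm may keep checksums, this can force us to alter far more than $n$ other edges. Left alone, these alterations would outnumber $C$.

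We cancel them with a **reservoir** of about $B$ spare edges. Each block trades edges with the reservoir and then passes it to the *previous* block. The trades telescope, so we pay only for the first and last reservoirs. Going backwards lets us fix the state at the start of a block while the reservoir is still random.

The main task is to keep the reservoir nearly uniform given $C$. Three facts accomplish this:

1. The trade can be made by an involution, which preserves the uniform distribution exactly.
2. Supplying the involution with about $n$ edges of $C$, instead of uniform edges, costs the reservoir only $O(\sqrt n)$ bits of entropy, although it may double an existing loss.
3. Replacing a few reservoir edges by fresh ones divides the loss by four.

### 1.3 Related Work

Single-pass algorithms for correlation clustering include [ACGMW21, AW22, BCMT23, CM23, CKLPU24]. A cut sparsifier of the $(+)$-graph, together with its edge count, determines all clustering costs within $1\pm\varepsilon$; see [ACGMW21, BCMT23]. Under insertions, such a sparsifier can be maintained deterministically by applying merge-and-reduce to [BSS12]; see [McG14]. Under deletions, it can be maintained by random sketches. These facts give the known entries of the table. Polynomial-time algorithms from such sketches appear in [AKP25].

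Lower bounds under deletions are often obtained by reducing algorithms to linear sketches [Gan08, LNW14]. Those reductions update coordinates many times, and they fail in general for short or $0/1$-valued streams [KP20]. Our streams are both. Deterministic streaming lower bounds are also known for graph coloring [ACS22] and mirror games [GS19], by different methods.

Our algorithm combines two known tools: deterministic halving for range counting [CM96, BCEG07] and algebraic checksums for set reconciliation [MTZ03]. The standard ingredients of the lower bound are credited where they are used.

## 2 Preliminaries

**Notation.** Let $\mathcal U$ be the set of all $N=\binom n2$ vertex pairs, which we call edges. Tuples always have distinct entries, and we apply set operations to them freely. We write $\mathbf 1_A$ for the indicator vector of $A\subseteq\mathcal U$, and $(x)_r=x(x-1)\cdots(x-r+1)$.

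A random set $P$ is **$p$-spread** if $\Pr(A\subseteq P)\le p^{|A|}$ for every fixed $A$. A uniform $t$-subset of an $M$-set is $(t/M)$-spread. So is any subset of it, however that subset is chosen.

**Divergence.** For a distribution $\nu$ and a nonnegative measure $R$ on a finite set, let $\mathrm{KL}(\nu\|R)=\sum_x\nu(x)\ln(\nu(x)/R(x))$. We write a random variable in place of its law. We use the chain rule for distributions, as well as two facts that hold even if $R$ is not normalized. First, applying the same (possibly random) map to both arguments cannot increase $\mathrm{KL}$. Second, Jensen's inequality gives the Donsker–Varadhan bound
$$\mathbb E_\nu[\varphi]\le \mathrm{KL}(\nu\|R)+\ln\sum_xR(x)e^{\varphi(x)}.\tag{1}$$
We also use the Chernoff–Hoeffding bounds, with and without replacement, and McDiarmid's inequality.

### 2.1 Problem Definition

We identify a clustering with the set $C\subseteq\mathcal U$ of pairs that lie in a common cluster. If $E^+$ and $E^-$ are the sets of $(+)$- and $(-)$-edges, then $\mathrm{cost}(C)=|C\triangle E^+|$. The minimum cost is denoted $\mathrm{OPT}$.

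### 2.2 The Streaming Model

The stream lists each edge of $E^-$ exactly once, in an arbitrary order. In the lower bound, an $S$-bit algorithm is any automaton with at most $2^S$ states whose output is a function of its final state. We write $\mathrm{next}(\sigma,X)$ for the state reached from $\sigma$ by reading the set $X$ in lexicographic order.

## 3 Planting a Clustering in a Memory State

Throughout this section, $n$ is sufficiently large and $n^{-1/16}/250\le\varepsilon\le1/250$. Set
$$q=\lfloor\sqrt n\rfloor,\qquad k=\frac Nq,\qquad r=\Big\lfloor\frac{\varepsilon n}{100}\Big\rfloor,\qquad B=\Big\lfloor\frac{\varepsilon^2r^2}{2q}\Big\rfloor,\qquad b=B-r.$$
The planted clustering will have $q$ clusters and about $k$ edges. Each block has $B=\Theta(\varepsilon^4n^{3/2})$ edges and receives about $r$ planted edges. The reservoir has size $b$. Direct substitution gives
$$\begin{gathered}2r\le\frac{\varepsilon^4B}{64},\qquad 4B+1\le\varepsilon rq,\qquad 2r+B\le\frac{\varepsilon k}2,\\ q+\frac{2B}q\le r,\qquad \frac{6r^2}{\varepsilon k}\le\frac q8,\qquad 24q\ln n\le\varepsilon^3r.\end{gathered}\tag{2}$$

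Define a distribution $\mu$ on clusterings as follows. Assign each vertex independently and uniformly to one of $q$ clusters. Then condition on every cluster having at most $2n/q$ vertices and on $\big||C|-k\big|\le r/2$.

Before conditioning, the edge indicators are pairwise independent, so $|C|$ has mean $k$ and variance at most $k=o(r^2)$. By Chebyshev's inequality and the Chernoff bound, the conditioning event has probability $1-o(1)$. In particular, conditioning at most doubles any probability.

**Theorem 3 (Planting theorem).** *Consider any deterministic algorithm with $S\le\varepsilon^4B/64$ bits. There are a state $\sigma$ and a set $Z\subseteq\mathcal U$ with the following property. With probability at least $4/5$ over $C\sim\mu$, there is a set $D\subseteq\mathcal U$ such that*

1. *some ordering of $D$ takes the algorithm from its initial state to $\sigma$, and*
2. $\|\mathbf 1_D-\mathbf 1_Z-\mathbf 1_C\|_1\le120\,\varepsilon k$.

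The theorem assumes nothing about what the algorithm computes. We prove it in the rest of this section. Here and in Section 5, lemmas marked $\bigstar$ follow from standard arguments and are proved in Appendix A.

### 3.1 Three Lemmas

**Trading edges.** The first lemma moves designated edges into a block without changing the block's effect on the algorithm.

**Lemma 3.1.** *Let $f$ be a function on $B$-subsets of $\mathcal U$ with at most $2^S$ values, where $S\le\varepsilon^4B/64$. There is an involution $\tau$ on pairs $(X,Y)$ of disjoint $B$-tuples with the following properties.*

1. *It swaps $x_j$ with $y_j$ for some set of indices $j$, depending on $(X,Y)$, and it preserves $f(X)$.*
2. *Call $(X,Y)$ **bad** if fewer than $(1-\varepsilon)r$ of the indices $1,\dots,r$ are swapped. For any $\Omega\subseteq\mathcal U$ with $|\Omega|\ge2B$, a uniformly random $(X,Y)$ with entries in $\Omega$ is bad with probability at most $3e^{-\varepsilon^2r/8}$.*

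*Proof.* Fix the list of unordered pairs $\{x_j,y_j\}$. Their orientations form a cube $\{0,1\}^B$, which $f$ partitions into at most $2^S$ classes. Let $J$ be the set of the first $r$ pairs. Join two points if they lie in the same class and differ on at least $(1-\varepsilon)r$ coordinates of $J$. Choose a maximal matching of this graph, and let $\tau$ exchange matched points and fix the others. This gives the first property, and the bad points are exactly the unmatched ones.

For the second property, condition on the collection of pairs but not on its order. Then $J$ is a uniform $r$-subset of the coordinates, and the orientation is uniform and independent of the order. Classes of density below $2^{-S-r}$ have total density at most $2^{-r}$. Fix any other class $K$, and define
$$\chi(J)=2^r\Pr_{a,a'\in K}(a_J=a'_J),$$
where $a,a'$ are independent and uniform. Let $h$ be the number of coordinates on which $a$ and $a'$ agree. By Hoeffding's bound and the density of $K$,
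$$\Pr\big(h>(1+\varepsilon^2/4)B/2\big)\le2^{S+r}e^{-\varepsilon^4B/32}.$$
Since $S+2r\le\varepsilon^4B/32$ by (2),
$$\mathbb E_J\,\chi(J)\le\mathbb E\,(2h/B)^r\le e^{\varepsilon^2r/4}+2^{S+2r}e^{-\varepsilon^4B/32}\le2e^{\varepsilon^2r/4}.$$

Let $A\subseteq\{0,1\}^J$ be the projection of the unmatched points of $K$. By maximality, $A$ has diameter less than $(1-\varepsilon)r$. We claim that its density is at most $e^{-\varepsilon^2r/2}$, which is a weak form of Kleitman's diameter theorem [Kle66]. Indeed, $\mathrm{dist}(\cdot,A)$ vanishes on $A$ and exceeds $\varepsilon r$ on the antipodal image of $A$. On one of these two equally large sets, it deviates from its mean by at least $\varepsilon r/2$ in a fixed direction. McDiarmid's inequality gives the claim.

By Cauchy–Schwarz, the fraction of $K$ that projects into $A$ is at most $(\chi(J)e^{-\varepsilon^2r/2})^{1/2}$. Its expectation over $J$ is at most $\sqrt2e^{-\varepsilon^2r/8}$. Adding $2^{-r}$ for the small classes finishes the proof. ∎

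**Spread sets reveal little about a clustering.** The second lemma is a second-moment calculation of the kind used for planted random graphs. Its exponent is the number of clusters $q$, which is far smaller than the number of edges $r$.

**Lemma 3.2.** *Let $P$ be a $p$-spread random $r$-subset of $\mathcal U$, where $p=1/(20n)$. Define $\rho(C)=q^r\Pr_P(P\subseteq C)$. Then $\mathbb E_{C\sim\mu}\,\rho(C)^2\le e^{q/4}$.*

*Proof.* Take independent copies $P,\widetilde P$, and let $\Gamma$ be the multigraph with red edges $P$ and blue edges $\widetilde P$. Any fixed set of $m$ colored edges lies in $\Gamma$ with probability at most $p^m$. Write $v(\gamma)$ and $m(\gamma)$ for the numbers of vertices and edges of a component $\gamma$.

The event $P\cup\widetilde P\subseteq C$ says that every component lies within a cluster. It is impossible if some component has more than $2n/q$ vertices. Otherwise,
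$$q^{2r}\Pr_{C\sim\mu}(P\cup\widetilde P\subseteq C)\le2\prod_\gamma q^{m(\gamma)-v(\gamma)+1}.$$
Tree components contribute a factor of one. Let $\mathcal P$ be the family of connected colored multigraphs with $v\le2n/q$ and $m\ge v$. Summing over all possibilities for the collection of non-tree components gives
$$\mathbb E\,\rho(C)^2\le2\prod_{\gamma\in\mathcal P}\big(1+p^{m(\gamma)}q^{m(\gamma)-v(\gamma)+1}\big)\le2\exp\Big(q\sum_{\gamma\in\mathcal P}p^{v(\gamma)}(pq)^{m(\gamma)-v(\gamma)}\Big).$$

A member of $\mathcal P$ on $v$ vertices can be specified by its vertex set, a colored spanning tree, one more colored edge, and a set of further colored edges. Since $qv\le2n$, these members contribute at most
$$\binom nv v^{v-2}2^{v-1}\cdot v^2\cdot p^v(1+pq)^{v^2}\le\tfrac12\big(2e\,np\,e^{2np}\big)^v\le\tfrac12\,3^{-v}$$
to the sum. Summing over $v\ge2$ gives $\mathbb E\,\rho(C)^2\le2e^{q/12}\le e^{q/4}$. ∎

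**Refreshing a random set.** The third lemma restores entropy by replacing a few elements.

**Lemma 3.3 ($\bigstar$).** *Let $G,F$ be disjoint random subsets of a fixed finite set, of sizes $b$ and $3b$. Suppose that $(G,F)$ has divergence $K$ from the uniform law on such pairs. Then one can jointly sample a $b$-set $G^*\subseteq G\cup F$ with*
$$\mathrm{KL}(G^*\|\mathrm{uniform})\le K/4\qquad\text{and}\qquad\mathbb E|G-G^*|\le\sqrt{bK/2}.$$

### 3.2 The Construction

Let $\ell=\lceil(1+\varepsilon)rq\rceil$ and $T=\lfloor(1-4\varepsilon)k/r\rfloor$. Draw $C\sim\mu$ and, independently, a uniform permutation $\pi$ of $\mathcal U$. For $i=1,\dots,T$, cut three consecutive segments from $\pi$:

- a **block** $X_i$, which is a $B$-tuple;
- a set $F_i$ of $3b$ **fresh edges**;
- a **pool** $L_i$, which is an $\ell$-tuple.

Let $G_T$ be the set of the next $b$ edges. By (2), we have used at most $T(1+2\varepsilon)rq+b\le(1-\varepsilon)N$ edges. Define
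$$H_i=(X_j,F_j,L_j)_{j\le i},\qquad\Omega_i=\mathcal U-(H_{i-1}\cup X_i\cup F_i).$$

The *reference stream* is $X_1,\dots,X_T$. Its states are the initial state $\sigma_0$ and $\sigma_i=\mathrm{next}(\sigma_{i-1},X_i)$. Note that $\sigma_i$ is a function of $H_i$ alone.

Let $\mathcal E$ be the event that, for every $i$,
$$|L_i\cap C|\ge r\qquad\text{and}\qquad|\Omega_i\cap C|\ge|\Omega_i|/q-r.$$
Given $C$, these two counts are hypergeometric, with means at least $(1+\varepsilon/2)r$ and $|\Omega_i|/q-r/2$. The conditions fail with probability at most $e^{-\Omega(\varepsilon^2r)}$ and $e^{-r^2/(4k)}$, respectively. Hence $\Pr(\mathcal E)=1-o(1)$.

**From now on we condition on $\mathcal E$.** Let $P_i$ be the tuple of the first $r$ edges of $L_i$ that lie in $C$.

> **The planting process.** For $i=T,T-1,\dots,1$:
>
> (i) Order the reservoir $G_i$ uniformly at random.
>
> (ii) Let $\tau$ be the involution of Lemma 3.1 for $f=\mathrm{next}(\sigma_{i-1},\cdot)$, with one choice fixed in advance for each state. Set
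> $$\big(X_i',(P_i',G_i')\big)=\tau\big(X_i,(P_i,G_i)\big),$$
> where $P_i'$ has length $r$. Forget the order of $G_i'$.
>
> (iii) Apply Lemma 3.3 to the law of $(G_i',F_i)$ given $(C,H_{i-1})$, with ground set $\mathcal U-H_{i-1}$. Let $G_{i-1}\subseteq G_i'\cup F_i$ be the resulting set.

**Property 3.4.** *The sets $X_1',\dots,X_T'$ are pairwise disjoint, and reading them in this order leads to $\sigma_T$.*

*Proof.* By downward induction, $G_i,X_{i+1}',\dots,X_T'$ are pairwise disjoint and avoid $H_i$. For the inductive step, observe that $X_i'$ and $G_{i-1}$ are disjoint subsets of $X_i\cup F_i\cup L_i\cup G_i$. Finally, Lemma 3.1 gives $\mathrm{next}(\sigma_{i-1},X_i')=\sigma_i$ for each $i$. ∎

### 3.3 The Reservoir Stays Nearly Uniform

Let $\Lambda$ be a random list of pairwise disjoint sets and tuples of prescribed sizes. We write $u$ for the uniform law on such lists, and define the **deficit**
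$$\Phi(\Lambda)=\mathrm{KL}\big((C,\Lambda)\,\big\|\,\mu\times u\big).$$
Since $\Pr(\mathcal E)\ge1/2$, we have $\Phi(H_T,G_T)\le\ln2$, and $\Phi(H_i)\le\ln2$ for every $i$. The next lemma is the inductive step.

**Lemma 3.5.** *Suppose that $\Phi(H_i,G_i)\le q$. Then:*

1. $\Phi(H_{i-1},G_{i-1})\le q$;
2. $\mathbb E|G_i'-G_{i-1}|\le\varepsilon r$;
3. *the pair $(X_i,(P_i,G_i))$ is bad with probability at most $\varepsilon$.*

*Proof.* Let $\Lambda=(H_{i-1},F_i,X_i,P_i,G_i)$, with $G_i$ ordered as in step (i). This list omits the rest of the pool $L_i$. We compare the law of $(C,\Lambda)$ with the unnormalized measure
$$R(C,\Lambda)=\mu(C)\,u(\Lambda)\,q^r\,\mathbf 1[P_i\subseteq C].$$

**Part (I): The input to the trade.** We first show that
$$\mathrm{KL}\big((C,\Lambda)\,\|\,R\big)\le9q/8.\tag{3}$$
Take the law $\mu\times u$ on $(C,H_i,G_i)$ and restrict it, without normalizing, to the event $|L_i\cap C|\ge r$. Let $R'$ be the measure this induces on $(C,\Lambda)$. The actual law is supported on that event, so data processing gives $\mathrm{KL}((C,\Lambda)\|R')\le q$.

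Let $\Omega'=\Omega_i-G_i$. Under $\mu\times u$, given $(C,H_{i-1},F_i,X_i,G_i)$, the pool is a uniform tuple from $\Omega'$. By symmetry, each $r$-tuple from $\Omega'\cap C$ equals $P_i$ with probability at most $1/(|\Omega'\cap C|)_r$. Under $u(\Lambda)$, the corresponding conditional probability is $1/(|\Omega'|)_r$. Hence, on the support of the actual law,
$$\frac{R'}{R}\le w:=\frac{(|\Omega'|)_r}{q^r\,(|\Omega'\cap C|)_r}.$$

Put $g=|G_i\cap C|\le B$. By $\mathcal E$, each factor of $(|\Omega'\cap C|)_r$ is at least $|\Omega_i|/q-2r-g$. Moreover, $|\Omega_i|/q\ge\varepsilon k\ge2(2r+g)$ by (2). Using $-\ln(1-x)\le2x$ for $0\le x\le1/2$, we get
$$\ln w\le\frac{2r(2r+g)}{\varepsilon k}.$$
Under $\mu\times u$, the set $G_i$ is $(b/N)$-spread and independent of $C$, so
$$\mathbb E_{\mu\times u}\,e^g\le\big(1+(e-1)b/N\big)^{k+r/2}\le e^{2B/q}.$$
By (1) and (2), the actual law satisfies $\mathbb Eg\le q+2B/q\le r$. Thus $\mathbb E\ln w\le6r^2/(\varepsilon k)\le q/8$, which proves (3).

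**Part (II): The output of the trade.** Let $O=(H_{i-1},F_i,G_i')$, which is a function of $\Lambda$. We show that
$$\Phi(O)\le5q/2.\tag{4}$$
Suppose for the moment that $\Lambda\sim u$. The involution is determined by $H_{i-1}$, so the trade is a bijection on lists. Therefore $(H_{i-1},F_i,X_i',P_i',G_i')$ is also uniform.

Let $W$ consist of $P_i'$ and the first $r$ entries of $X_i'$. Given $O$, it is a uniform $2r$-subset of a set of at least $\varepsilon N$ edges. The trade only swaps entries with equal indices, so $P_i\subseteq W$. Consequently, under $u$ and given any value of $O$, the set $P_i$ is spread with parameter $2r/(\varepsilon N)\le1/(20n)$. By Lemma 3.2, the function
$$\rho_O(C)=q^r\Pr_{\Lambda\sim u}(P_i\subseteq C\mid O)$$
satisfies $\mathbb E_{C\sim\mu}\,\rho_O(C)^2\le e^{q/4}$ for every $O$.

Now return to the actual law. The measure that $R$ induces on $(C,O)$ is exactly $R_1(C,O)=\mu(C)u(O)\rho_O(C)$. By (3) and data processing, $\mathrm{KL}((C,O)\|R_1)\le9q/8$. Applying (1) with reference measure $R_1$ gives
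$$\mathbb E\ln\rho_O(C)\le\frac{9q}8+\ln\sum_{C,O}\mu(C)u(O)\rho_O(C)^2\le\frac{11q}8.$$
Since $\Phi(O)=\mathrm{KL}((C,O)\|R_1)+\mathbb E\ln\rho_O(C)$, inequality (4) follows.

**Part (III): Refreshing.** By (4) and the chain rule, the conditional divergence of $(G_i',F_i)$ from uniform, given $(C,H_{i-1})$, has expectation at most $5q/2$. Lemma 3.3, the chain rule and Jensen's inequality give
$$\Phi(H_{i-1},G_{i-1})\le\ln2+\frac{5q}8\le q,\qquad\mathbb E|G_i'-G_{i-1}|\le\sqrt{\frac{5Bq}4}\le\varepsilon r.$$
These are the first two assertions.

**Part (IV): The trade rarely fails.** Let $\zeta$ be the cycle rank of the graph $P_i$, that is, the number of its edges outside a spanning forest. The marginal of $R$ on $\Lambda$ is at most $2q^\zeta u(\Lambda)$. By (3),
$$\mathrm{KL}(\Lambda\|u)\le9q/8+\ln2+\mathbb E[\zeta]\ln q.$$

The cycle rank is at most the number of cycles. The graph $C$ has at most $q(2n/q)^j$ cycles of length $j$. Before conditioning on $\mathcal E$, symmetry shows that $P_i$ is defined and contains a given one with probability at most $(r/|C|)^j\le(2r/k)^j$. Hence
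$$\mathbb E\zeta\le2q\sum_{j\ge3}(4nr/N)^j\le q,$$
and so $\mathrm{KL}(\Lambda\|u)\le2q\ln n$.

Under $u$, the bad event has probability at most $3e^{-\varepsilon^2r/8}$, by Lemma 3.1 applied given $(H_{i-1},F_i)$. Apply (1) to $\varepsilon^2r/8$ times its indicator:
$$\frac{\varepsilon^2r}8\Pr(\text{bad})\le2q\ln n+\ln4\le3q\ln n.$$
By (2), $\Pr(\text{bad})\le\varepsilon$. ∎

### 3.4 Proof of Theorem 3

By downward induction, the conclusions of Lemma 3.5 hold in every round. Let $M_i$ be the first $r$ entries of $X_i$, and set
$$Z=\bigcup_i(X_i-M_i),\qquad D=\bigcup_iX_i',\qquad\sigma=\sigma_T.$$
Both $Z$ and $\sigma$ depend only on $\pi$. Property 3.4 gives the first requirement on $D$.

A trade only rearranges edges, so
$$\mathbf 1_{X_i'}+\mathbf 1_{P_i'}+\mathbf 1_{G_i'}=\mathbf 1_{X_i}+\mathbf 1_{P_i}+\mathbf 1_{G_i}.$$
Summing over $i$ yields
$$\begin{aligned}\mathbf 1_D-\mathbf 1_Z-\mathbf 1_C={}&\Big(\sum_i\mathbf 1_{P_i}-\mathbf 1_C\Big)+\sum_i(\mathbf 1_{M_i}-\mathbf 1_{P_i'})\\&+\sum_i(\mathbf 1_{G_{i-1}}-\mathbf 1_{G_i'})+(\mathbf 1_{G_T}-\mathbf 1_{G_0}).\end{aligned}$$
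We bound the expected $\ell_1$-norms of the four terms, using $Tr\le k$.

- The $P_i$ are disjoint subsets of $C$, so the first term has norm $|C|-Tr\le5\varepsilon k$.
- The norm of $\mathbf 1_{M_i}-\mathbf 1_{P_i'}$ is twice the number of unswapped indices among $1,\dots,r$. By Lemma 3.5(3), its expectation is at most $4\varepsilon r$. The second term contributes at most $4\varepsilon k$.
- The third term contributes at most $2\varepsilon k$, by Lemma 3.5(2).
- The fourth term has norm at most $2B\le\varepsilon k$.

The total is at most $12\varepsilon k$. By Markov's inequality, the second requirement holds with probability at least $9/10$ given $\mathcal E$. Thus, for independent and unconditioned $C$ and $\pi$, a suitable $D$ exists with probability at least $\frac9{10}\Pr(\mathcal E)\ge\frac45$. Fixing $\pi$ by averaging proves the theorem. ∎

## 4 The Lower Bound via Planting

We plant two nearly disjoint clusterings in the same state and then finish both streams in the same way.

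*Proof of Theorem 1.* Let $\varepsilon=1/(250\alpha)$. Suppose that an $\alpha$-approximation algorithm uses at most $\varepsilon^4B/64=\Theta(n^{3/2}/\alpha^8)$ bits, and take $\sigma$ and $Z$ from Theorem 3.

Draw $C,\widetilde C\sim\mu$ independently. Then $\mathbb E|C\cap\widetilde C|\le N(2/q)^2=o(\varepsilon k)$. We can therefore fix $C$ and $\widetilde C$ that both satisfy the conclusion of Theorem 3 and have $|C\cap\widetilde C|\le\varepsilon k$. Let $D$ and $\widetilde D$ be the corresponding sets. The set $Z$ cancels, leaving
$$\big\|(\mathbf 1_D-\mathbf 1_{\widetilde D})-(\mathbf 1_C-\mathbf 1_{\widetilde C})\big\|_1\le240\varepsilon k.\tag{5}$$

Order each of $D$ and $\widetilde D$ so that it leads to $\sigma$. Append to both the same ordering of $\mathcal U-(D\cup\widetilde D)$. Neither stream repeats an edge, and their $(+)$-graphs are $E=\widetilde D-D$ and $\widetilde E=D-\widetilde D$, respectively. Comparing positive parts and negative parts in (5) gives
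$$|E\triangle\widetilde C|+|\widetilde E\triangle C|\le240\varepsilon k+2|C\cap\widetilde C|\le242\varepsilon k.$$
So the two optimal costs sum to at most $242\varepsilon k$.

The streams end in the same state, and hence produce the same clustering $A$. Since $E$ and $\widetilde E$ are disjoint, the two costs of $A$ sum to
$$|A\triangle E|+|A\triangle\widetilde E|\ge|E|+|\widetilde E|\ge2k-r-242\varepsilon k\ge k.$$
The approximation guarantee bounds this sum by $242\alpha\varepsilon k<k$, a contradiction. ∎

## 5 A Deterministic Algorithm: Proof of Theorem 2

In this section, $\varepsilon\in(0,1)$ is arbitrary. Let $\nu(C)=|E^-\cap C|$. Then
$$\mathrm{cost}(C)=2\nu(C)+|E^+|-|C|,\qquad\nu(C)\le\mathrm{cost}(C).\tag{6}$$
A counter gives $|E^+|$, so estimating costs reduces to estimating $\nu$. We do this by repeated halving.

**Lemma 5.1 ($\bigstar$).** *For every $Q\subseteq\mathcal U$ and $\eta>0$, there is a set $Q'\subseteq Q$ with $|Q'|\le|Q|/2$ such that every clustering $C$ satisfies*
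$$\big|2|Q'\cap C|-|Q\cap C|\big|\le\eta|Q\cap C|+\frac{n\ln n}\eta.$$

Set
$$\gamma=\frac\varepsilon8,\qquad\lambda=\lceil\log_2N\rceil,\qquad\eta=\frac\gamma{4\lambda},\qquad s=\Big\lceil\frac{4\lambda\sqrt{Nn\ln n}}\gamma\Big\rceil.$$
Number the edges $1,\dots,N$, and fix a prime $p\in(N,2N]$. We may assume $n\ge3$, so that $p>2$.

> **Algorithm 1.**
>
> (i) Maintain $|E^-|$ and the power sums $\sum_{x\in E^-}x^t\bmod p$ for $0\le t<6s$.
>
> (ii) Maintain buffers $Q_0,\dots,Q_\lambda$, and put each arriving edge in $Q_0$. Whenever some $Q_j$ has at least $s$ edges, remove $s$ of them, find a subset as in Lemma 5.1 by exhaustive search, and add that subset to $Q_{j+1}$.
>
> (iii) After the stream, define $\widehat c(C)$ by substituting $\sum_j2^j|Q_j\cap C|$ for $\nu(C)$ in the cost formula (6). Find a clustering $\widehat C$ that minimizes $\widehat c$.
>
> (iv) If $\widehat c(\widehat C)>2s$, output $\widehat C$. Otherwise, recover $\mathbf 1_{E^+}-\mathbf 1_{\widehat C}$ from the power sums, and output an optimal clustering of the recovered graph.

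**Accuracy of the estimates.** Let $I_j$ be the set of edges that ever enter $Q_j$. Then $2^j|I_j|\le N$, so $Q_\lambda$ never fills. Using the final contents of the buffers, put
$$\nu_j(C)=\sum_{i<j}2^i|Q_i\cap C|+2^j|I_j\cap C|.$$
Thus $\nu_0=\nu$, and $\nu_\lambda$ is the estimate in step (iii). Level $j$ performs at most $|I_j|/s$ halvings, on disjoint sets. By Lemma 5.1,
$$|\nu_{j+1}(C)-\nu_j(C)|\le\eta\,\nu_j(C)+a,\qquad a:=\frac{Nn\ln n}{\eta s}.$$
Since $(1+\eta)^\lambda\le2$, it follows that $|\nu_\lambda(C)-\nu(C)|\le2\lambda(\eta\nu(C)+a)$. Our parameters satisfy $4\lambda\eta=\gamma$ and $4\lambda a\le\gamma s$. By (6), every clustering satisfies
$$|\widehat c(C)-\mathrm{cost}(C)|\le\gamma\big(\mathrm{cost}(C)+s\big).\tag{7}$$

**Correctness.** Suppose first that $\widehat c(\widehat C)>2s$. Applying (7) to an optimal clustering gives $\mathrm{OPT}\ge s$. All estimates therefore have relative error at most $2\gamma$, and
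$$\mathrm{cost}(\widehat C)\le\frac{1+2\gamma}{1-2\gamma}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Otherwise, (7) gives $\mathrm{cost}(\widehat C)\le3s$. The vector $z=\mathbf 1_{E^+}-\mathbf 1_{\widehat C}\in\{-1,0,1\}^N$ then has at most $3s$ nonzero entries. Since $z=\mathbf 1_{\mathcal U}-\mathbf 1_{E^-}-\mathbf 1_{\widehat C}$, we can compute its first $6s$ power sums modulo $p$. These determine $z$: the difference of two candidates has at most $6s$ nonzero entries, and the corresponding Vandermonde columns are linearly independent. We thus recover $E^+$ exactly and output an optimal clustering.

**Space complexity.** The buffers hold $O(\lambda s)$ edges, and there are $O(s)$ power sums. Every search enumerates clusterings, subsets of a buffer, or $3s$-sparse vectors, and needs $O((s+n)\log n)$ bits of workspace. The recovered graph is represented by $\widehat C$ and $z$. The total is $O(\lambda s\log n)=O(\varepsilon^{-1}n^{3/2}\log^{7/2}n)$ bits. ∎

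## A Missing Proofs

### Proof of Lemma 3.3

Let $Q=G\cup F$, and let $K_Q$ be the divergence of $G$ given $Q$ from a uniform $b$-subset of $Q$. By the chain rule,
$$K=\mathrm{KL}(Q\|\mathrm{uniform})+\mathbb E K_Q.$$
Given $Q$, we take $G^*$ to be a uniform $b$-subset of $Q$, coupled optimally with $G$.

**Distance.** This is Marton's transportation inequality [Mar86] for subsets, which we derive as in [BG99]. Fix $Q$, and let $\varphi$ be a function on its $b$-subsets that changes by at most one when an element is exchanged. Reveal a uniform $b$-subset one element at a time. Any two choices for the next element have completions that can be coupled to differ by at most one exchange. Each increment of the Doob martingale of $\varphi$ therefore lies in an interval of length one, and
$$\ln\mathbb E\,e^{t(\varphi-\mathbb E\varphi)}\le bt^2/8.$$
By (1), conditionally on $Q$,
$$\mathbb E\varphi(G)-\mathbb E\varphi(G^*)\le\inf_{t>0}\Big(\frac{K_Q}t+\frac{bt}8\Big)=\sqrt{bK_Q/2}.$$
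Kantorovich–Rubinstein duality gives a coupling with this bound on $\mathbb E[\,|G-G^*|\mid Q]$. Averaging over $Q$ and applying Jensen's inequality gives the claimed distance.

**Divergence.** This is Han's inequality for sampling without replacement, a special case of the entropy contraction in [CGM21]. Order $Q$ uniformly at random, and let $d_t$ be the divergence of its first $t$ elements from a uniform $t$-tuple. Then $d_0=0$, $d_{4b}\le K$, and $d_b=\mathrm{KL}(G^*\|\mathrm{uniform})$. It suffices to show that $d_t$ is convex in $t$.

Condition on the first $t$ elements, and let $M$ be the number of elements left in the ground set. The next two elements have a symmetric law $\nu_2$, with common marginal $\nu_1$. Apply (1) to $\varphi(x,y)=\ln(M\nu_1(x))+\ln(M\nu_1(y))$, with the uniform law on distinct ordered pairs as reference:
$$2\,\mathrm{KL}(\nu_1\|\mathrm{uniform})\le\mathrm{KL}(\nu_2\|\mathrm{uniform})+\ln\frac{M\big(1-\sum_x\nu_1(x)^2\big)}{M-1}.$$
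The last term is nonpositive, since $\sum_x\nu_1(x)^2\ge1/M$. Averaging over the first $t$ elements gives $2(d_{t+1}-d_t)\le d_{t+2}-d_t$, which is convexity. ∎

### Proof of Lemma 5.1

Keep each edge of $Q$ independently with probability $1/2$. For a fixed clustering $C$, Hoeffding's bound shows that
$$\big|2|Q'\cap C|-|Q\cap C|\big|\le2\sqrt{|Q\cap C|\,n\ln n}$$
except with probability $2n^{-2n}$. There are at most $n^n$ clusterings, so some $Q'$ satisfies all these inequalities. The right side is at most $\eta|Q\cap C|+(n\ln n)/\eta$. Replacing $Q'$ by $Q-Q'$ does not change the left side, so we may take the smaller of the two sets. ∎
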